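\documentclass[11pt,reqno]{amsart}

\title[The Discrete Hamilton--Jacobi Theorem]{The Discrete Hamilton--Jacobi Theorem\\ for Differentiable and Focusing Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,paralist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\cL{\mathcal{L}}
\def\cD{\mathcal{D}}
\def\cA{\mathcal{A}}
\def\sA{\mathsf{A}}
\def\sC{\mathsf{C}}
\def\eps{\varepsilon}
\def\defeq{\mathrel{\mathop:}=}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\begin{abstract}
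The discrete Hamilton--Jacobi theorem of Ohsawa, Bloch, and Leok turns twice differentiable solutions of a discrete Hamilton--Jacobi equation into Hamiltonian trajectories.
For the left equation, it assumes that the induced map $f_k^-$ of the configuration space has an invertible Jacobian.
We determine what happens without this assumption, for regular discrete Hamiltonian systems.
If the solution is $C^1$ and the Hamiltonian map is a global diffeomorphism, then each nonempty fiber of $f_k^-$ is homeomorphic to a closed cone, and Hamilton's equations hold exactly at its vertex.
The assumption can be deleted for $C^1$ solutions on a compact manifold, and for $C^1$ solutions with bounded gradient when the Hamiltonian is defined on all of $\R^{2n}$.
We also treat solutions that are merely differentiable, both for the left equation and for the right one with a continuous induced map.
For the exact conclusion the differential must then be assumed continuous at the points of the trajectory, as an example shows.
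Finally, under uniform bounds on the Hamiltonian, an approximate solution with bounded Lipschitz gradient and small residual $\rho$ satisfies Hamilton's equations up to an error $O(\sqrt{\rho})$, however singular $Df_k^-$ is.
This rate is optimal.
\end{abstract}

\maketitle

\section{Introduction}
\subsection{Discrete Mechanics and the Hamilton--Jacobi Equation}
In discrete Hamiltonian mechanics~\cite{MaWe,LaWe}, one time step is a symplectic map $F:(q_k,p_k)\mapsto(q_{k+1},p_{k+1})$.
It is specified by a right or a left discrete Hamiltonian $H^\pm$ through the discrete Hamilton's equations
\begin{alignat}{2}
  q_{k+1}&=D_2H^+(q_k,p_{k+1}), &\qquad p_k&=D_1H^+(q_k,p_{k+1}), \label{eq:RH}\\
  q_k&=-D_1H^-(p_k,q_{k+1}), &\qquad p_{k+1}&=-D_2H^-(p_k,q_{k+1}). \label{eq:LH}
\end{alignat}
Building on Elnatanov and Schiff~\cite{ElSc}, Ohsawa, Bloch, and Leok~\cite{OBL} introduced two equations for a sequence of functions $S^k$ on the configuration space $Q$.
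These are the right and left discrete Hamilton--Jacobi equations
\begin{align}
  S^{k+1}(f_k^+(q))-S^k(q)-DS^{k+1}(f_k^+(q))\cdot f_k^+(q)+H^+\bigl(q,DS^{k+1}(f_k^+(q))\bigr)&=0, \label{eq:RHJ}\\
  S^{k+1}(f_k^-(q))-S^k(q)+DS^k(q)\cdot q+H^-\bigl(DS^k(q),f_k^-(q)\bigr)&=0, \label{eq:LHJ}
\end{align}
in which the maps $f_k^\pm$ are required to satisfy
\[
  f_k^+(q)=D_2H^+\bigl(q,DS^{k+1}(f_k^+(q))\bigr),\qquad q=-D_1H^-\bigl(DS^k(q),f_k^-(q)\bigr).
\]
Their discrete Hamilton--Jacobi theorem~\cite[Theorem~4.1]{OBL} says that if $c_{k+1}=f_k^\pm(c_k)$, then the points $(c_k,DS^k(c_k))$ solve Eq.~\eqref{eq:RH} or \eqref{eq:LH}, respectively.
The proof differentiates the equation, and so uses $D^2S^k$ and $Df_k^\pm$.
In the left case it also cancels a factor $Df_k^-(c_k)$, which is assumed to be invertible.
This is a condition on the second derivatives of the unknown solution.

\subsection{Discrete Hamilton--Jacobi Theory}
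The theory has since been recast geometrically by de~Le\'on and Sard\'on~\cite{LeSa}.
It was extended to forced systems by de~Le\'on, Lainz, and L\'opez-Gord\'on~\cite{LeLaLo}, and to contact systems by Esen, Sard\'on, and Zaj\k{a}c~\cite{EsSaZa}.
Jim\'enez Alburquerque, Leok, Sard\'on, and Zhao~\cite{JLSZ} treat implicit systems and caustics by means of Morse families, taking the propagation of Lagrangian submanifolds as the Hamilton--Jacobi condition.
These works enlarge the class of systems, within the smooth setting.

Solutions of low regularity are standard in discrete weak KAM theory; see Zavidovique~\cite{Za}.
There $S^{k+1}$ is a minimum over the previous position, and the relation between momenta and differentials comes from minimality.
Equations~\eqref{eq:RHJ} and \eqref{eq:LHJ} express only stationarity, so that argument does not apply to them.

\subsection{Connection with Characteristics and Critical Point Theory}
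For given $S^{k+1}$, Eq.~\eqref{eq:LHJ} is a first-order equation of Clairaut type for $S^k$, and the rays found below are its characteristics.
For $C^2$ solutions, they can be obtained from the classical fact that a Lagrangian submanifold is locally conic exactly when the canonical one-form vanishes on it (see, e.g.,~\cite{Ho}).
Characteristics of $C^1$ solutions were studied by Pli\'s~\cite{Pl}; see also the involutivity theorem~\cite[Theorem~6.5.4]{KaSc} and the related subdifferential of Vichery~\cite{Vi}.
The method of characteristics treats $S^{k+1}$ as a coefficient, and needs it to be $C^1$.

We use instead a linking argument of the kind familiar in critical point theory~\cite{Ra}.
The left equation says that a certain function $G$ vanishes at all its critical points with respect to the old variables.
Composing $G$ with a function uniformly close to the identity can therefore rescale the differential at all these points by any prescribed factor, while a saddle survives so small a change.

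\subsection{Main Results}
We consider regular systems, for which $F$ is a diffeomorphism between open subsets of $T^*Q$ (Definition~\ref{def:regular}).
No convexity is assumed.

Our main result, Theorem~\ref{thm:DHJ}, applies to differentiable solutions such that $dS^k$ is continuous at the point $c_k$.
For the right equation, continuity of $f_k^+$ suffices.
For the left equation, nothing is assumed about $f_k^-$, and we obtain an alternative.
Either Hamilton's equations hold, or an explicit ray of momenta, as far as it stays in the range of $F$, is focused at $c_{k+1}$.
An invertible Jacobian excludes the ray, which recovers the theorem of~\cite{OBL} for regular systems.
The ray is also excluded for $C^1$ solutions on a compact manifold, and for solutions with bounded gradient if $H^-$ is defined on all of $\R^{2n}$.

When $F$ is a global diffeomorphism and the solution is $C^1$, each nonempty fiber of $f_k^-$ contains exactly one point at which Hamilton's equations hold.
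They hold everywhere if and only if all the fibers are compact (Corollary~\ref{cor:cone}).
Corollary~\ref{cor:limiting} describes what remains true with no continuity of the differentials.
Theorem~\ref{thm:stable} extends the left theorem to approximate solutions with bounded Lipschitz gradients, under uniform bounds on $H^-$, with the optimal rate.

\subsection{Outline of the Paper}
Section~\ref{sec:mechanics} fixes the setting.
Section~\ref{sec:equation} analyzes one step of the equation, and Section~\ref{sec:theorem} deduces the discrete Hamilton--Jacobi theorem.
Section~\ref{sec:approx} treats approximate solutions.
The examples of Section~\ref{sec:examples} show that the results are sharp.
Appendix~\ref{sec:appendix} proves the deformation lemma behind the linking argument.

\section{Discrete Mechanics}
\label{sec:mechanics}
\subsection{Generating Families}
Let $Q$ be a smooth manifold without boundary, of dimension $n\ge1$, and let $\pi:T^*Q\to Q$ be the projection.
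We treat discrete Lagrangians and Hamiltonians together, using the standard device of a generating family (see~\cite{Ho,JLSZ}).
Let $\cL(q,\xi,y)$ be a $C^2$ function on an open set $\cD\subset Q\times\R^m\times Q$, where $m\ge0$.
Put $\Sigma\defeq\{D_2\cL=0\}$, and define $\lambda^\pm:\Sigma\to T^*Q$ by
\[
  \lambda^-(q,\xi,y)\defeq(q,-D_1\cL),\qquad \lambda^+(q,\xi,y)\defeq(y,D_3\cL).
\]

\begin{definition}
\label{def:regular}
The family $\cL$ is {\em regular} if $\lambda^\pm$ are injective and the matrix
\[
  J\defeq\frac{\partial(D_1\cL,D_2\cL)}{\partial(\xi,y)}
\]
is invertible at every point of $\Sigma$.
\end{definition}

The transpose of $J$ is $\partial(D_2\cL,D_3\cL)/\partial(q,\xi)$.
By the inverse function theorem, $\Sigma$ is then a $C^1$ manifold and $\lambda^\pm$ are $C^1$ diffeomorphisms onto open sets $P^\pm\subset T^*Q$.
The {\em discrete Hamiltonian map} is the symplectic map
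\[
  F\defeq\lambda^+\circ(\lambda^-)^{-1}:P^-\to P^+.
\]
For $E\subset T^*Q$, we write $F(E)$ for $F(E\cap P^-)$.
All families below are regular.

\begin{example}
A discrete Lagrangian is the case $m=0$.
For $Q=\R^n$, the right and left discrete Hamiltonians correspond to
\begin{equation}
  \label{eq:families}
  \cL=\xi\cdot y-H^+(q,\xi)\qquad\text{and}\qquad \cL=-\xi\cdot q-H^-(\xi,y).
\end{equation}
Here $J$ is invertible exactly when $D_1D_2H^\pm$ is, and $F(q_k,p_k)=(q_{k+1},p_{k+1})$ is Eq.~\eqref{eq:RH} or \eqref{eq:LH}.
Regularity thus means that Hamilton's equations define a diffeomorphism.
\end{example}

\subsection{The Right and Left Equations}
Let $S^0,\dots,S^N:Q\to\R$ be {\em differentiable}, by which we always mean Fr\'echet differentiable at every point.
Put $f_k^-\defeq\pi\circ F\circ dS^k$.
The {\em left equation} is the requirement that
\begin{equation}
  \label{eq:left}
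  S^{k+1}(f_k^-(q))-S^k(q)=\cL\bigl((\lambda^-)^{-1}(dS^k(q))\bigr)
\end{equation}
wherever $f_k^-$ is defined, i.e., whenever $dS^k(q)\in P^-$.
The {\em right equation} holds with a map $f_k^+:Q\to Q$ if, for every $q$, the covector $z=dS^{k+1}(f_k^+(q))$ lies in $P^+$ and
\begin{equation}
  \label{eq:right}
  \pi(F^{-1}(z))=q,\qquad S^{k+1}(f_k^+(q))-S^k(q)=\cL\bigl((\lambda^+)^{-1}(z)\bigr).
\end{equation}
For the families~\eqref{eq:families}, these are Eqs.~\eqref{eq:LHJ} and \eqref{eq:RHJ}.

For a differentiable function $S$ on an open set $U\subset Q$, let $\Lambda(S)$ be the closure of the graph of $dS$ in $T^*U$, and let $\Lambda_q(S)\defeq\Lambda(S)\cap T_q^*Q$.
No convex hull is taken.
If $dS$ is continuous at $q$, then $\Lambda_q(S)=\{dS(q)\}$.

\section{One Step of the Discrete Hamilton--Jacobi Equation}
\label{sec:equation}
\subsection{The Equation as a Condition on Critical Values}
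Let $S:U\to\R$ and $T:V\to\R$ be differentiable functions on open subsets of $Q$, with $\cD\subset U\times\R^m\times V$.
They play the roles of $S^k$ and $S^{k+1}$.
Write $x=(q,\xi)$ and $X=(x,y)$, and set
\[
  G(X)\defeq S(q)+\cL(X)-T(y),\qquad \Gamma\defeq(\lambda^-)^{-1}(\Lambda(S)).
\]
We have $d_xG(X)=0$ exactly when $X\in\Sigma$ and $\lambda^-(X)=dS(q)$.
Since $\lambda^-$ is a homeomorphism onto an open set, $\Gamma$ is the closure of $\{d_xG=0\}$ in $\cD$.

The left equation says that $G=0$ wherever $d_xG=0$, and we assume it until Section~\ref{ssec:right}.
By continuity, $G=0$ on $\Gamma$.
Moreover,
\begin{equation}
  \label{eq:closed}
  X_i\to X\in\cD\ \text{ and }\ d_xG(X_i)\to0\quad\Longrightarrow\quad X\in\Gamma\ \text{ and }\ G(X)=0,
\end{equation}
because the left-hand side gives $D_2\cL(X)=0$ and $dS(q_i)\to\lambda^-(X)$.

\begin{lemma}
\label{lem:saddle}
Let $X_0\in\Gamma$, and fix product coordinates near $X_0$.
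Arbitrarily close to $X_0$ there is a point $X_1=(x_1,y_1)\in\Gamma$ with the following property.
There are a polynomial $\chi(y)$ of degree at most two, with $D\chi(y_1)=D_3\cL(X_1)$, and complementary affine subspaces $E^\pm$ through $X_1$, such that
\[
  u(X)\defeq S(q)+\cL(X)-\chi(y)
\]
vanishes at $X_1$ and satisfies $\pm u>0$ on $E^\pm\setminus\{X_1\}$ near $X_1$.
\end{lemma}

\begin{proof}
We begin with the usual density argument for proximal subgradients.
Given a point $q_*$ and $\gamma>0$, minimize
\[
  S(q)-DS(q_*)\cdot q+\frac{\gamma}{r}|q-q_*|^2
\]
over $|q-q_*|\le r$.
For small $r$ the boundary values exceed the value at $q_*$, so a minimizer $q_1$ is interior.
Then $|DS(q_1)-DS(q_*)|\le2\gamma$, and near $q_1$ we have
\begin{equation}
  \label{eq:proximal}
  S(q)\ge S(q_1)+DS(q_1)\cdot(q-q_1)-\tfrac12\kappa_0|q-q_1|^2
\end{equation}
with $\kappa_0=2\gamma/r$.
Such covectors $dS(q_1)$ are therefore dense in $\Lambda(S)$.
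Choose one near $\lambda^-(X_0)$, put $X_1\defeq(\lambda^-)^{-1}(dS(q_1))$, and move the origin to $X_1$.

With all derivatives evaluated at the origin, consider the matrix
\[
  \sA_\kappa\defeq\begin{pmatrix}\cL_{qq}-\kappa I&\cL_{q\xi}\\ \cL_{\xi q}&\cL_{\xi\xi}\end{pmatrix}.
\]
It is invertible for $\kappa=\sqrt{-1}$.
Indeed, if $\sA_\kappa x=0$ for a complex vector $x=(q,\xi)$, then the imaginary part of $\bar x^T\sA_\kappa x$ gives $q=0$; hence $J(\xi,0)=0$, and so $\xi=0$.
The polynomial $\det\sA_\kappa$ is thus nonzero, and we can fix a real $\kappa>\kappa_0$ for which $\sA\defeq\sA_\kappa$ is invertible.
Define
\begin{gather*}
  \sC\defeq\cL_{yy}-\cL_{yx}\sA^{-1}\cL_{xy},\qquad v\defeq x+\sA^{-1}\cL_{xy}\,y,\\
  \chi(y)\defeq S(0)+\cL(0)+D_3\cL(0)\cdot y+\tfrac12y^T\sC y.
\end{gather*}
Since $d_xG(0)=0$, Taylor's formula for $\cL$ gives
\begin{equation}
  \label{eq:taylor}
  u(X)=\Bigl[S(q)-S(0)-DS(0)\cdot q+\tfrac12\kappa|q|^2\Bigr]+\tfrac12v^T\sA v+o(|X|^2).
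\end{equation}
The bracket vanishes for $q=0$, and is at least $\frac12(\kappa-\kappa_0)|q|^2$ by Eq.~\eqref{eq:proximal}.
Also $\sA v=\sA(q,0)+J(\xi,y)$, so $(q,v)$ is a system of linear coordinates.
Let $V^+$ and $V^-$ be the positive and negative spectral subspaces of $\sA$.
Then $E^+\defeq\{v\in V^+\}$ and $E^-\defeq\{q=0,\ v\in V^-\}$ have the required properties.
\end{proof}

\subsection{A Continuation Principle}
Fix $X_0=(x_0,y_0)\in\Gamma$ and coordinates near $y_0$, and put $\eta_0\defeq D_3\cL(X_0)$.
Covectors in the variable $x$ are measured with any Riemannian metric.
For $y$ near $y_0$, $\mu\in\R$, and $\eta\in\R^n$, consider the covector
\begin{equation}
  \label{eq:alpha}
  \alpha(X,\mu,\eta)\defeq\mu\,dG(X)+\bigl(0,DT(y)-\eta\bigr)
  =\bigl(\mu\,d_xG(X),\ \mu D_3\cL(X)+(1-\mu)DT(y)-\eta\bigr).
\end{equation}
Let $Z_\mu$ be the set of points $x$ with $(x,y_0)\in\cD$ such that $\alpha(X_i,\mu_i,\eta_0)\to0$ for some sequences $X_i\to(x,y_0)$ and $\mu_i\to\mu$.

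\begin{proposition}
\label{prop:continuation}
Let $\nu\ge0$, and let $I_\nu$ be the closed interval with endpoints $1$ and $\nu$.
Let $W$ be an open neighborhood of $x_0$ such that $\overline W\times\{y_0\}$ is a compact subset of $\cD$.
If $\partial W\cap Z_\mu=\emptyset$ for all $\mu\in I_\nu$, then $W\cap Z_\nu\ne\emptyset$.
\end{proposition}

\begin{proof}
Suppose that $W\cap Z_\nu=\emptyset$.

{\em Step 1: A uniform bound.}
If $x\notin Z_\mu$, then $|\alpha|$ is bounded away from zero near $((x,y_0),\mu,\eta_0)$.
This applies to every $(x,\mu)$ in the compact set $(\partial W\times I_\nu)\cup(\overline W\times\{\nu\})$.
Hence there are $\delta>0$, an open ball $B$ about $y_0$ with $\overline W\times B\subset\cD$, and an open set $R\supset\partial W$ such that, for $X\in W\times B$, $\mu\in I_\nu$, and $|\eta-\eta_0|<\delta$,
\begin{equation}
  \label{eq:bound}
  |\alpha(X,\mu,\eta)|\ge\delta\qquad\text{if }x\in R\text{ or }|\mu-\nu|<\delta.
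\end{equation}
Choose a smooth compactly supported function $\zeta:W\to[0,1]$ that equals $1$ on an open neighborhood $W_0$ of the compact set $(W\setminus R)\cup\{x_0\}$.

{\em Step 2: A saddle.}
Take $X_1$, $\chi$, $u$, and $E^\pm$ from Lemma~\ref{lem:saddle}, with $X_1\in W_0\times B$ and $|D_3\cL(X_1)-\eta_0|<\delta$.
Let $B_1\subset B$ be an open ball about $y_1$ on which $|D\chi-\eta_0|<\delta$, and put $M\defeq W\times B_1$.
Choose a smooth compactly supported function $\vartheta:B_1\to[0,1]$ that equals $1$ near $y_1$.
Let $D^\pm\subset E^\pm$ be closed balls about $X_1$, so small that $\zeta(x)\vartheta(y)=1$ on them and $\pm u>0$ on $D^\pm\setminus\{X_1\}$.
Finally, fix $\eps>0$ so small that $u\ge2\eps$ on $\partial D^+$ and that $\beta\defeq\eps\zeta\vartheta$ satisfies $|d\beta|\le\delta/2$.

{\em Step 3: Rescaling at the critical value.}
For $a>0$, define on $M$
\[
  w\defeq u+a(\nu-1)\tanh(G/a)+a(\nu+1).
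\]
Then $u\le w\le u+2a(\nu+1)$.
For small $a$ we therefore have
\begin{equation}
  \label{eq:link}
  w<\beta\text{ on }D^-,\qquad w<0\text{ on }\partial D^-,\qquad w\ge0\text{ on }D^+,\qquad w\ge2\eps\text{ on }\partial D^+.
\end{equation}
Since $u=G+T-\chi$,
\[
  dw(X)=\alpha\bigl(X,\mu(X),D\chi(y)\bigr),\qquad \mu(X)\defeq1+(\nu-1)\sech^2(G(X)/a).
\]
The function $\mu$ is continuous and takes values in $I_\nu$.
It equals $\nu$ where $G=0$, and is positive where $G\ne0$.

Let $t\in[0,1]$ and $X\in M$.
If $x\in R$ or $G(X)=0$, then Eq.~\eqref{eq:bound} gives $|d(w-t\beta)|\ge\delta/2$ near $X$.
Otherwise $x\in W_0$ and $G(X)\ne0$.
In that case $d_x(w-t\beta)=\mu\,d_xG$ near $X$, and this is bounded away from zero near $X$ by Eq.~\eqref{eq:closed}.
So the differential of each $w-t\beta$ is locally bounded away from zero on $M$.
By Corollary~\ref{cor:link}, this is incompatible with Eq.~\eqref{eq:link}.
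\end{proof}

\subsection{The Momenta Arriving at a Point}
For $y\in V$, put
\[
  \cA_y\defeq F(\Lambda(S))\cap T_y^*Q.
\]
The map $\lambda^+$ identifies $\Gamma_y\defeq\{x\mid(x,y)\in\Gamma\}$ homeomorphically with $\cA_y$.
If $S$ is $C^1$, both sets are homeomorphic to the fiber of $\pi\circ F\circ dS$ over $y$.

\begin{theorem}
\label{thm:step}
Let $S$ and $T$ be differentiable and satisfy the left equation for a regular family.
Let $\eta_0\in\cA_{y_0}$.
\begin{enumerate}[\rm(i)]
\item Suppose that $dT$ is continuous at $y_0$, and put $p=dT(y_0)$.
If $t\ge0$ and the segment from $\eta_0$ to $p+t(\eta_0-p)$ lies in $P^+$, then $p+t(\eta_0-p)\in\cA_{y_0}$.
\item If the connected component of $\eta_0$ in $\cA_{y_0}$ is compact, then $\eta_0\in\Lambda_{y_0}(T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $X_0=(x_0,y_0)\defeq(\lambda^+)^{-1}(\eta_0)$.
By Eqs.~\eqref{eq:closed} and \eqref{eq:alpha}, $Z_\mu\subset\Gamma_{y_0}$ for every $\mu>0$.

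(i) Let $t>0$ and $\nu=1/t$.
If $\mu\in I_\nu$ and $x\in Z_\mu$, then the second component of Eq.~\eqref{eq:alpha} gives
\begin{equation}
  \label{eq:ray}
  \lambda^+(x,y_0)=p+(\eta_0-p)/\mu,
\end{equation}
which is a point of the given segment.
The preimage of the segment under $\lambda^+$ has the form $K\times\{y_0\}$, where $K$ is compact and contains $x_0$.
A small open neighborhood $W$ of $K$ satisfies the hypotheses of Proposition~\ref{prop:continuation}.
Hence $Z_\nu\ne\emptyset$, and Eq.~\eqref{eq:ray} with $\mu=\nu$ proves the claim.
The case $t=0$ follows by taking a limit, since $\cA_{y_0}$ is closed in $P^+$.

(ii) The set $\Gamma_{y_0}$ is closed in the open set $\{x\mid(x,y_0)\in\cD\}$, so it is locally compact.
In a locally compact Hausdorff space, a compact component is contained in a compact open set (\v Sura-Bura's theorem).
Let $K\ni x_0$ be such a subset of $\Gamma_{y_0}$.
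A small relatively compact open neighborhood $W$ of $K$ satisfies $\overline W\times\{y_0\}\subset\cD$ and $\partial W\cap\Gamma_{y_0}=\emptyset$.

Suppose that $\eta_0\notin\Lambda_{y_0}(T)$.
Then $Z_0=\emptyset$, since $\mu_i\to0$ and $\alpha(X_i,\mu_i,\eta_0)\to0$ would force $DT(y_i)\to\eta_0$.
Thus $\partial W$ misses $Z_\mu$ for all $\mu\in[0,1]$, and Proposition~\ref{prop:continuation} with $\nu=0$ gives $Z_0\ne\emptyset$.
This is a contradiction.
\end{proof}

\subsection{The Right Equation}
\label{ssec:right}
The right equation reduces to the left one by reversing time.

\begin{corollary}
\label{cor:right}
Let $S^k$ and $S^{k+1}$ be differentiable and satisfy the right equation with a continuous map $f=f_k^+$.
Then $f$ is a homeomorphism onto an open set, and
\[
  F^{-1}\bigl(\Lambda_{f(q)}(S^{k+1})\bigr)\subset\Lambda_q(S^k)
\]
whenever $\Lambda_{f(q)}(S^{k+1})$ is a compact subset of $P^+$.
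\end{corollary}

\begin{proof}
The first relation in Eq.~\eqref{eq:right} shows that $f$ is injective.
By invariance of domain, it is a homeomorphism onto an open set $O$.
The family $\bar\cL(y,\xi,q)\defeq-\cL(q,\xi,y)$, restricted to $y\in O$, is regular and generates $F^{-1}$ on $P^+\cap T^*O$.
Equation~\eqref{eq:right} is the left equation for this family, with $S=S^{k+1}|_O$ and $T=S^k$.

The identity $\pi(F^{-1}(z))=f^{-1}(\pi(z))$ holds on the graph of $dS$, and hence on $\Lambda(S)\cap P^+$ by continuity.
So the set of momenta arriving at $q$ under $F^{-1}$ is $F^{-1}(\Lambda_{f(q)}(S^{k+1})\cap P^+)$.
Under the stated hypothesis this set is compact, and Theorem~\ref{thm:step}(ii) applies to each of its points.
\end{proof}

\section{Discrete Hamilton--Jacobi Theorem}
\label{sec:theorem}
Recall that $z_{k+1}=F(z_k)$ is the intrinsic form of the discrete Hamilton's equations~\eqref{eq:RH} and \eqref{eq:LH}.

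\begin{theorem}[Discrete Hamilton--Jacobi]
\label{thm:DHJ}
Let $F$ be generated by a regular family, and let $S^0,\dots,S^N:Q\to\R$ be differentiable.
Let $c_0,\dots,c_N$ be points such that $dS^k$ is continuous at $c_k$, and put $z_k\defeq dS^k(c_k)$.
Let $0\le k<N$.
\begin{enumerate}[\rm(a)]
\item If the right equation holds with a continuous map $f_k^+$, and $c_{k+1}=f_k^+(c_k)$, then $z_{k+1}=F(z_k)$.
\item If the left equation holds and $c_{k+1}=f_k^-(c_k)$, then either $z_{k+1}=F(z_k)$, or $F(\Lambda(S^k))$ contains the connected component through $F(z_k)$ of
\[
  P^+\cap\bigl\{z_{k+1}+t\,(F(z_k)-z_{k+1})\ \big|\ t\ge0\bigr\}\subset T^*_{c_{k+1}}Q.
\]
\item In {\rm(b)}, we have $z_{k+1}=F(z_k)$ under any one of the following conditions:
\begin{enumerate}[\rm(1)]
\item $f_k^-$ has an invertible Jacobian at $c_k$;
\item $S^k$ is $C^1$, and the component of $c_k$ in the fiber $(f_k^-)^{-1}(c_{k+1})$ is compact;
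\item $S^k$ is $C^1$, $Q$ is compact, and $f_k^-$ is defined on all of $Q$;
\item the family comes from a left Hamiltonian $H^-$ defined on all of $\R^n\times\R^n$, and $DS^k$ is bounded.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
The continuity assumption gives $\Lambda_{c_j}(S^j)=\{z_j\}$ for all $j$.
So (a) follows from Corollary~\ref{cor:right}.
Part~(b) is Theorem~\ref{thm:step}(i) with $S=S^k$, $T=S^{k+1}$, and $\eta_0=F(z_k)$.

For (c), by Theorem~\ref{thm:step}(ii), it suffices to show that $z_k$ lies in a compact component of
\[
  E\defeq F^{-1}(\cA_{c_{k+1}})=\{z\in\Lambda(S^k)\cap P^-\mid\pi(F(z))=c_{k+1}\}.
\]
In case~(1), there is $b>0$ such that $|f_k^-(q)-c_{k+1}|\ge b|q-c_k|$ near $c_k$.
Taking limits gives $|\pi(F(z))-c_{k+1}|\ge b|\pi(z)-c_k|$ for $z\in\Lambda(S^k)$ near $z_k$.
Since $\Lambda_{c_k}(S^k)=\{z_k\}$, the point $z_k$ is isolated in $E$.
In case~(2), $dS^k$ maps the fiber homeomorphically onto $E$.
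Case~(3) is contained in case~(2).
In case~(4),
\[
  E=\{(q,p)\in\Lambda(S^k)\mid q=-D_1H^-(p,c_{k+1})\},
\]
which is closed and bounded.
\end{proof}

When $F$ is global, we can say exactly where Hamilton's equations hold.
By a {\em cone} we mean a subset of a vector space, not necessarily convex, that is invariant under multiplication by every $t\ge0$.

\begin{corollary}
\label{cor:cone}
Suppose that $P^\pm=T^*Q$, and that $S^k,S^{k+1}\in C^1(Q)$ satisfy the left equation.
Then the defect
\[
  e(q)\defeq F(dS^k(q))-dS^{k+1}(f_k^-(q))
\]
maps each nonempty fiber $(f_k^-)^{-1}(y)$ homeomorphically onto a closed cone in $T_y^*Q$.
In particular, $e$ vanishes at exactly one point of each nonempty fiber.
The following are equivalent:
\begin{enumerate}[\rm(i)]
\item $e=0$ on $Q$;
\item $f_k^-$ is injective;
\item all fibers of $f_k^-$ are compact.
\end{enumerate}
They hold whenever $Q$ is connected and $f_k^-$ is surjective.
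\end{corollary}

\begin{proof}
The map $e$ takes the fiber homeomorphically onto the closed set $\cA_y-dS^{k+1}(y)$, which is a cone by Theorem~\ref{thm:step}(i).
A nonempty cone is either $\{0\}$ or unbounded, and this gives the equivalences.

If $f_k^-$ is surjective, then the continuous map $g\defeq\pi\circ F^{-1}\circ dS^{k+1}$ sends each $y$ to the zero of $e$ in the fiber over $y$.
Thus $f_k^-\circ g$ is the identity, and $g(Q)$ is open by invariance of domain.
It is also closed, being the zero set of $e$.
For connected $Q$ it is therefore all of $Q$.
\end{proof}

For $C^2$ functions, the cone property is all that the equation contains.

\begin{proposition}
\label{prop:converse}
Suppose that $Q$ is connected, $P^\pm=T^*Q$, and $S^k,S^{k+1}\in C^2(Q)$.
Then the left equation holds after adding a constant to $S^{k+1}$ if and only if $e$ maps every fiber of $f_k^-$ onto a cone.
\end{proposition}

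\begin{proof}
Necessity is Corollary~\ref{cor:cone}.
Conversely, $e(Q)$ is a $C^1$ Lagrangian submanifold of $T^*Q$, since $F$ and the translation by $-dS^{k+1}$ are symplectic.
If it is a union of cones, then the radial vector field $Y$ is tangent to it, and so the canonical one-form $\Theta=\iota_Yd\Theta$ vanishes on it.
Put $X(q)=(\lambda^-)^{-1}(dS^k(q))$.
As $d_xG(X(q))=0$, we have $d(G\circ X)=d_yG\cdot Df_k^-=e^*\Theta=0$.
Hence $G\circ X$ is constant.
\end{proof}

With no continuity of the differentials, the following remains.

\begin{corollary}
\label{cor:limiting}
Let $S^0,\dots,S^N$ be differentiable.
\begin{enumerate}[\rm(a)]
\item Suppose that the right equation holds with continuous maps $f_k^+$.
Then, for $c_0$ in a dense $G_\delta$ subset of $Q$ and $c_{k+1}=f_k^+(c_k)$, the points $dS^k(c_k)$ form a trajectory of $F$.
\item Suppose that the left equation holds.
If $\Lambda(S^k)$ is a compact subset of $P^-$, or if condition~{\rm(4)} of Theorem~\ref{thm:DHJ} holds, then $F(\Lambda(S^k))\subset\Lambda(S^{k+1})$.
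\end{enumerate}
\end{corollary}

\begin{proof}
(a) Locally, $DS^k$ is a pointwise limit of continuous difference quotients.
By Baire's theorem, its continuity points form a dense $G_\delta$ set.
The maps $f_k^+$ are continuous and open, so preimages of dense $G_\delta$ sets under them are dense $G_\delta$ sets.
Intersect these preimages and apply Theorem~\ref{thm:DHJ}(a).

(b) In both cases every $\cA_y$ is compact, and Theorem~\ref{thm:step}(ii) applies.
\end{proof}

\section{Application to Approximate Solutions}
\label{sec:approx}
A computed solution satisfies the equation only up to a residual.
The argument of Section~\ref{sec:equation} never differentiates the equation, so a uniform bound on the residual is enough.

\begin{theorem}
\label{thm:stable}
For each $n$ and $K\ge1$ there are $C,\rho_0>0$ with the following property.
Let $H^-\in C^3(\R^n\times\R^n)$ be such that $D^2H^-$, $D^3H^-$, and $(D_1D_2H^-)^{-1}$ are bounded by $K$.
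Let $DS^k$ and $DS^{k+1}$ be bounded by $K$ and $K$-Lipschitz.
Suppose that the left-hand side of Eq.~\eqref{eq:LHJ} is everywhere at most $\rho$ in absolute value, where $0<\rho\le\rho_0$.
Then
\[
  \bigl|F(dS^k(q))-dS^{k+1}(f_k^-(q))\bigr|\le C\sqrt\rho\qquad\text{for all }q\in\R^n.
\]
\end{theorem}

\begin{proof}
By Hadamard's global inverse function theorem, the maps $y\mapsto D_1H^-(\xi,y)$ and $\xi\mapsto D_2H^-(\xi,y)$ are diffeomorphisms of $\R^n$.
So $\cL=-\xi\cdot q-H^-(\xi,y)$ is regular, with $P^\pm=T^*\R^n$.
Put $S=S^k$ and $T=S^{k+1}$.
The hypothesis says that $|G|\le\rho$ wherever $d_xG=0$.
Fix $q_1$, and set
\[
  X_1\defeq(\lambda^-)^{-1}(dS(q_1)),\qquad \delta\defeq\min\{1,|D_3\cL(X_1)-DT(y_1)|\}.
\]
It suffices to show that $\delta\le C\sqrt\rho$, and we may assume $\delta>0$.
The positive constants $b_i$ and $C_i$ below depend only on $n$ and $K$.

We first make the construction in Lemma~\ref{lem:saddle} uniform.
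Equation~\eqref{eq:proximal} holds at $q_1$ with $\kappa_0=K$, and
\[
  \sA_\kappa=-\begin{pmatrix}\kappa I&I\\ I&H^-_{\xi\xi}\end{pmatrix}.
\]
The matrix $H^-_{\xi\xi}$ has at most $n$ eigenvalues.
So for one of the values $\kappa=K+1,\dots,K+n+1$, the distance from $1/\kappa$ to its spectrum is bounded below in terms of $n$ and $K$.
For this $\kappa$, the matrices $\sA^{\pm1}$, $J^{\pm1}$, and $\sC$ are uniformly bounded, as are the change of coordinates $X\mapsto(q,v)$ and its inverse.
The remainder in Eq.~\eqref{eq:taylor} is uniformly of third order.
Hence
\begin{equation}
  \label{eq:uniform}
  \pm u(X)\ge b_1|X-X_1|^2\qquad\text{for }X\in E^\pm\text{ with }|X-X_1|\le b_1.
\end{equation}

Next, $d_xG=(DS(q)-\xi,\,-q-D_1H^-(\xi,y))$.
As $DS$ is bounded, there is $C_1\ge1$ such that $|d_xG|\ge1$ whenever $|x-x_1|\ge C_1$ and $|y-y_1|\le1$.
Let $r=b_2\delta$, where $b_2\le\min\{b_1,1/3\}$ is still to be chosen, and put
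\[
  M\defeq\{|x-x_1|<C_1+2,\ |y-y_1|<3r\},\qquad \eps\defeq b_1r^2/2.
\]
On $M$ we have $|D_3\cL-D\chi|\le C_2$, with $C_2\ge1$ independent of $b_2$.
Let $\beta=\eps\zeta(x)\vartheta(y)$ be compactly supported in $M$, where $\zeta$ and $\vartheta$ are smooth cutoffs with values in $[0,1]$, equal to $1$ for $|x-x_1|\le C_1$ and for $|y-y_1|\le r$, respectively, and with $|d\zeta|\le1$ and $|d\vartheta|\le1/r$.
Then $|d\beta|\le b_1r$.
Fix $b_2$ so small that
\[
  |DT-D\chi|\ge\delta/2\quad\text{and}\quad|d\beta|<\delta/(8C_2)\qquad\text{on }M.
\]

Choose $\psi\in C^1(\R)$ with $|\psi|\le2\rho$, $0\le\psi'\le1$, and $\psi'=1$ on $[-\rho,\rho]$.
The $C^1$ function $w\defeq u-\psi(G)+2\rho$ satisfies $u\le w\le u+4\rho$ and
\[
  dw=\bigl(\mu\,d_xG,\ \mu(D_3\cL-D\chi)+(1-\mu)(DT-D\chi)\bigr),\qquad\mu\defeq1-\psi'(G).
\]
Where $\mu\le\delta/(8C_2)$, we have $|d_yw|\ge\delta/4>|d\beta|$.
Where $\mu>\delta/(8C_2)$, we have $|G|>\rho$ and hence $d_xw\ne0$; moreover, either $d_x\beta=0$, or $|d_xG|\ge1$ and $|d_xw|>|d\beta|$.
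Thus no function $w-t\beta$ with $t\in[0,1]$ has a critical point in $M$.

If $4\rho<\eps$, then Eq.~\eqref{eq:uniform} shows that the balls $D^\pm\subset E^\pm$ of radius $r$ about $X_1$ satisfy Eq.~\eqref{eq:link}.
This contradicts Corollary~\ref{cor:link}.
Therefore $4\rho\ge\eps=b_1b_2^2\delta^2/2$.
\end{proof}

\section{Examples}
\label{sec:examples}
\begin{example}[Focusing]
Consider the free particle, for which $H^-(p,y)=-p\cdot y+\frac12|p|^2$ and $F(q,p)=(q+p,p)$.
Let $\Omega\subset\R^n$ be a nonempty closed convex set with nearest-point projection $\Pi$, and put
\[
  S^0(q)=-\tfrac12|q-\Pi(q)|^2,\qquad S^1=0.
\]
Then $DS^0(q)=\Pi(q)-q$ and $f_0^-=\Pi$, and Eq.~\eqref{eq:LHJ} holds by substitution.
Hamilton's equations hold exactly when $c_0\in\Omega$.
For $y\in\Omega$, the set $\cA_y$ is the negative of the normal cone to $\Omega$ at $y$.
So the second alternative in Theorem~\ref{thm:DHJ}(b) does occur, and every nonempty closed convex cone arises in Corollary~\ref{cor:cone}.
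As $DS^0$ is Lipschitz, the example also shows that the bound on $DS^k$ cannot be omitted from condition~(4) of Theorem~\ref{thm:DHJ} or from Theorem~\ref{thm:stable}.
\end{example}

\begin{example}[The rate is optimal]
For the free particle with $n=1$, take $S^0(q)=\rho\sin(q/\sqrt\rho)$ and $S^1=0$, where $0<\rho\le1$.
The first and second derivatives of $S^0$ are bounded by $1$, and the residual is at most $3\rho/2$.
The defect at $q=0$ equals $\sqrt\rho$.
Note that $Df_0^-=1-\sin(q/\sqrt\rho)$ vanishes at some points.
\end{example}

\begin{example}[Continuity at the points $c_k$ is needed]
Let $Q=\R^2$, with $q=(a,b)$ and $p=(p_a,p_b)$, and let
\[
  H^+(q,p)=q\cdot p+p_a^3,\qquad H^-(p,y)=-p\cdot y+p_a^3.
\]
Both Hamiltonians are regular and generate $F(q,p)=(q+(3p_a^2,0),p)$.
Choose $\phi\in C_c^\infty(\R)$ with $\phi(s)=s$ on $[-1,1]$, and put $v_0=\eps\phi$.
Take $\eps\in(0,1/2)$ so small that $h(s)\defeq s+3v_0'(s)^2$ is a diffeomorphism of $\R$.
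Define $v_1\in C_c^\infty(\R)$ by
\[
  v_1(h(s))=v_0(s)+2v_0'(s)^3.
\]
Differentiation gives $v_1'(h(s))=v_0'(s)$.
Since $h(-3\eps^2)=0$, we have $v_1(0)=-\eps^3$, whereas $v_0(0)=0$.

For $k=0,1$, put $S^k(a,0)=0$ and, for $b\ne0$,
\[
  S^k(a,b)=b\,v_k(s),\qquad s=a/|b|^{2/3}.
\]
These functions are smooth away from the origin.
They are differentiable at the origin with $DS^k(0)=(0,v_k(0))$, because $|S^k(a,b)-b\,v_k(0)|\le C|a||b|^{1/3}$.
For $b\ne0$,
\[
  \partial_aS^k=b^{1/3}v_k'(s),\qquad \partial_bS^k=v_k(s)-\tfrac23s\,v_k'(s).
\]
Hence $\partial_aS^k$ is continuous and $DS^k$ is locally bounded.
The map
\[
  f(a,b)\defeq\bigl(a+3(\partial_aS^0)^2,\,b\bigr)
\]
equals $(|b|^{2/3}h(s),b)$ for $b\ne0$ and fixes each point with $b=0$, so it is a homeomorphism.
It satisfies
\[
  (\partial_aS^1)\circ f=\partial_aS^0,\qquad S^1\circ f-S^0=2(\partial_aS^0)^3.
\]
These identities give both Eq.~\eqref{eq:RHJ} and Eq.~\eqref{eq:LHJ}, with $f_0^\pm=f$.
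Every $\cA_y$ is compact, since it equals $F(\Lambda_{f^{-1}(y)}(S^0))$.
Nevertheless, $f(0)=0$ and $DS^1(0)\ne DS^0(0)$, so Hamilton's equations fail for $c_0=c_1=0$.
Thus the continuity assumption cannot be omitted from part~(a) or part~(b) of Theorem~\ref{thm:DHJ}.
\end{example}

\section{Conclusion and Future Work}
For regular systems and $C^1$ solutions, the only obstruction to the left discrete Hamilton--Jacobi theorem is the focusing of a ray of momenta at one point.
The Jacobian hypothesis of~\cite{OBL} is one of several ways to exclude it.
The following questions are not settled here.
\begin{itemize}
\item {\em Singular Hamiltonians}:
For smooth $S^k$ and $f_k^+$, the computation of~\cite{OBL} for the right equation does not use invertibility of $D_1D_2H^+$.
Lemma~\ref{lem:saddle} does, and we add nothing in the singular case.
\item {\em The reverse inclusion}:
We do not know whether equality holds in Corollary~\ref{cor:limiting}(b) when $Q$ is connected and $\Lambda(S^k)$ is a compact subset of $P^-$.
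\item {\em Forced and contact systems}:
It would be interesting to identify the obstruction for the equations of~\cite{LeLaLo,EsSaZa}.
\end{itemize}

\appendix
\section{Sublevel Sets of Differentiable Functions}
\label{sec:appendix}
\subsection{Deformation}
Call a differentiable function $w$ on a manifold {\em steep at $x$} if $|dw|$ is bounded away from zero on a neighborhood of $x$.
Call it {\em steep} if this holds at every point.

The deformation lemmas of~\cite{Ch,CoDeMa} assume bounds on the Clarke gradient or on the weak slope, so we prove the auxiliary statement that we need.
It is modeled on the noncharacteristic deformation lemma~\cite[Proposition~2.7.2]{KaSc}.
Working one degree at a time is suggested by the truncated microsupport of~\cite{KaMoSc}, and the construction simplex by simplex is the classical one for uniformly locally connected sets~\cite{EiWi}.
All maps below are continuous.

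\begin{lemma}
\label{lem:deform}
Let $w$ be differentiable on a manifold $M$, and let $\beta\ge0$ be smooth with compact support.
Suppose that $w-t\beta$ is steep for every $t\in[0,1]$.
Let $\eps>0$, let $Y$ be a compact polyhedron with a subpolyhedron $Y_0$, and let $\sigma:Y\to\{w<\beta\}$ map $Y_0$ into $\{w<0\}$.
Then $\sigma$ is homotopic, relative to $Y_0$ and within $\{w<\beta+\eps\}$, to a map into $\{w<0\}$.
\end{lemma}

\begin{proof}
Let $(\mathrm D_l)$ be the assertion of the lemma for all data with $\dim Y\le l$.
Let $(\mathrm C_l)$ be the following assertion, for all differentiable $w$:
\begin{quote}
If $w(x)=0$ and $w$ is steep at $x$, then each neighborhood $V$ of $x$ contains a neighborhood $V'$ of $x$ such that every map $\mathbb S^j\to V'\cap\{w<0\}$ with $0\le j\le l$ is null-homotopic in $V\cap\{w<0\}$.
\end{quote}
Since $(\mathrm C_{-1})$ is vacuous, it suffices to prove $(\mathrm C_{l-1})\Rightarrow(\mathrm D_l)\Rightarrow(\mathrm C_l)$ for $l\ge0$.

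\smallskip
{\em $(\mathrm C_{l-1})$ implies $(\mathrm D_l)$.}
Put $U_t=\{w<t\beta\}$ and $O=\{w<\beta+\eps\}$.
Call $t\in[0,1]$ attainable if $\sigma$ is homotopic, relative to $Y_0$ and within $O$, to a map into $U_t$.
The value $1$ is attainable.
If $t>0$ is attainable, then so is some smaller value, by compactness of $Y$.
It is therefore enough to show that the infimum $\tau$ of the attainable values is attainable.
We may assume $\tau<1$.

For $t>\tau$, the set $U_t\setminus U_\tau$ lies in the compact set $\supp\beta\cap\{\tau\beta\le w\le t\beta\}$.
As $t\downarrow\tau$, these sets decrease to
\[
  Z\defeq\supp\beta\cap\{w=\tau\beta\}\subset O.
\]
If $Z$ is empty, then $U_t=U_\tau$ for $t$ near $\tau$, and we are done.
Otherwise note that $Z\subset\overline{U_\tau}$, because $d(w-\tau\beta)\ne0$.

Fix a complete Riemannian metric on $M$.
Apply $(\mathrm C_{l-1})$ to $w-\tau\beta$ at the points of the compact set $Z$, and use a Lebesgue number.
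This gives, for each $r>0$, a number $\omega(r)\in(0,r)$ such that, for $z\in Z$ and $0\le j<l$, every map $\mathbb S^j\to U_\tau\cap B(z,\omega(r))$ is null-homotopic in $U_\tau\cap B(z,r)$.
Choose $r_l$ so that the balls $B(z,r_l)$, $z\in Z$, are strongly convex and lie in $O$.
Put $r_{j-1}=\omega(r_j)/2$ for $j=l,\dots,1$, and $\gamma=r_0/4$.

Take an attainable $t$ such that every point of $U_t\setminus U_\tau$ is at distance less than $\gamma$ from $Z$, and let $\sigma':Y\to U_t$ be a corresponding map.
Triangulate $(Y,Y_0)$ so that the image of each simplex under $\sigma'$ has diameter less than $\gamma$.
Call a closed simplex good if $\sigma'$ maps it into $U_\tau$, and bad otherwise.
The good simplices form a subcomplex containing $Y_0$.
For each bad simplex $\Delta$, choose $z_\Delta\in Z$ with $\sigma'(\Delta)\subset B(z_\Delta,2\gamma)$.

We construct $\sigma'':Y\to U_\tau$ that equals $\sigma'$ on the good simplices and maps each bad $j$-simplex $\Delta$ into $B(z_\Delta,r_j)$.
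For bad vertices this is possible because $z_\Delta\in\overline{U_\tau}$.
Let $\Delta$ be a bad simplex of dimension $j\ge1$, with $\sigma''$ already defined on its proper faces.
A good face is mapped into $B(z_\Delta,2\gamma)$.
A bad face $\Delta'$ is mapped into $B(z_{\Delta'},r_{j-1})\subset B(z_\Delta,r_{j-1}+4\gamma)$.
Hence $\sigma''(\partial\Delta)\subset U_\tau\cap B(z_\Delta,\omega(r_j))$, and the required extension to $\Delta$ exists.

On each bad simplex, both $\sigma'$ and $\sigma''$ take values in the strongly convex ball $B(z_\Delta,r_l)\subset O$.
Minimizing geodesics therefore give a homotopy between them within $O$, constant on the good simplices.
Thus $\tau$ is attainable.

\smallskip
{\em $(\mathrm D_l)$ implies $(\mathrm C_l)$.}
Work in a chart centered at $x$, with $|dw|\ge\delta>0$ near the origin, and put $\ell=dw(0)$.
Let $B_r$ denote the open ball of radius $r$, and put $h=\delta r/2$.
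By differentiability, we can choose $r$ so small that $B_{3r}\subset V$ and that $|dw|\ge\delta$ and $|w-\ell|<h/2$ on $B_{3r}$.
Choose a smooth compactly supported function $\beta:B_{3r}\to[0,h]$ with $\beta=h$ on $B_r$ and $|d\beta|\le\delta/2$.

Let $\sigma:\mathbb S^j\to B_r\cap\{w<0\}$ with $j\le l$, and choose $\eps>0$ with $w\circ\sigma<-\eps$.
Apply $(\mathrm D_l)$ on $B_{3r}$ to the functions $w+h+\eps$ and $\beta$, with $Y_0=\emptyset$.
It shows that $\sigma$ is homotopic, within $\{w<\beta-h\}\subset\{w<0\}$, to a map into $B_{3r}\cap\{w<-h\}$.
Now
\[
  B_{3r}\cap\{w<-h\}\subset B_{3r}\cap\{\ell<-h/2\}\subset V\cap\{w<0\},
\]
and the middle set is convex.
So $\sigma$ is null-homotopic in $V\cap\{w<0\}$, and we may take $V'=B_r$.
\end{proof}

\subsection{Linking}
\begin{corollary}
\label{cor:link}
Let $w$ be differentiable on $M$, let $\eps>0$, and let $\beta:M\to[0,\eps]$ be smooth with compact support.
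Let $D^\pm\subset M$ be concentric closed balls in complementary affine subspaces of a chart.
If Eq.~\eqref{eq:link} holds, then $w-t\beta$ fails to be steep for some $t\in[0,1]$.
\end{corollary}

\begin{proof}
Otherwise, apply Lemma~\ref{lem:deform} to the inclusion of $D^-$, with $Y_0=\partial D^-$.
The homotopy stays in $\{w<2\eps\}$ and so avoids $\partial D^+$.
It fixes $\partial D^-$, which is disjoint from $D^+$.
It therefore preserves the intersection number modulo $2$ with $D^+\setminus\partial D^+$, which is a properly embedded submanifold of $M\setminus\partial D^+$.
This number is $1$ for the inclusion.
It is $0$ for the final map, whose image lies in $\{w<0\}$ and so misses $D^+$.
The argument includes the case in which $D^-$ is a point and $\partial D^-$ is empty.
\end{proof}

\end{document}
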